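# Three Adversarial Budgets Determine the Data in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes classifier sees a data distribution only through the posterior probability of the label. Adversarial training adds a perimeter that is weighted by the data, and we ask how much of the distribution can be read back from its solutions. For generic smooth data in $\mathbb R^d$, $d\ge2$, the optimal classifiers at any three distinct small budgets determine the distribution exactly, up to a constant factor, on each connected region swept out by compact regular level sets of the posterior. No limit is taken, and the competing distribution may be an arbitrary probability measure. Two budgets never suffice. The results hold for attacks in any smooth, strongly convex norm.

## 1. Introduction

This paper studies the inverse problem of adversarial training. Bungert, García Trillos and Murray [BGM] showed that the adversarial risk of a binary classifier is its ordinary risk plus a nonlocal perimeter. They stressed that this perimeter, unlike those used in imaging, is built from the data distribution, and asked which information about the distribution it retains as the budget vanishes. That question concerns the functional, and was taken up in [BS]. We keep the budget positive and ask about the minimizers:

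*Do the solutions of adversarial training determine the data distribution, and if so, how many budgets are needed?*

Without an adversary the answer is no: multiplying both class densities by the same positive function changes no Bayes classifier. With an adversary, experiments suggest otherwise. Robust networks can synthesize images [S+], which has been interpreted through energy-based models [Z+]. We show that, at the population level, the right number of budgets is three.

### 1.1. Setup

Let $d\ge2$. Attacks are measured in a norm $\|\cdot\|$ whose dual norm $N$ is smooth away from $0$, with $D^2N(\xi)$ positive definite on $\xi^\perp$. We write $B_\varepsilon(z)$ for the open balls of $\|\cdot\|$, with $B_0(z)=\{z\}$, and $A^\varepsilon=\bigcup_{z\in A}B_\varepsilon(z)$. The Euclidean norm, Euclidean balls and Lebesgue measure are $|\cdot|$, $\mathbb B(x,r)$ and $\mathcal L$.

For a probability measure $\mu$ on $\mathbb R^d\times\{0,1\}$ let $\mu_i=\mu(\cdot\times\{i\})$. A classifier is a Borel logit $u:\mathbb R^d\to[-\infty,\infty]$. Its adversarial cross entropy [BGM, Section 4.4] is

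$$E_\varepsilon(u;\mu)=\sum_{i=0,1}\int\sup_{B_\varepsilon(z)}\ell_i(u)\,d\mu_i(z),\qquad \ell_0(t)=\log(1+e^t),\quad \ell_1(t)=\log(1+e^{-t}).$$

The perimeter-regularized risk of [BGM], with class $0$ reweighted by $e^\lambda$, is

$$R_{\varepsilon,\lambda}(A;\mu)=e^\lambda\mu_0(A^\varepsilon)+\mu_1((A^c)^\varepsilon).$$

It is submodular in $A$ [BGM, Section 3.5]. The layer cake formula gives

$$E_\varepsilon(u;\mu)=\int_{\mathbb R}R_{\varepsilon,\lambda}(\{u>\lambda\};\mu)\,\frac{d\lambda}{1+e^\lambda}.\tag{1.1}$$

For $\varepsilon>0$ the set $\{\operatorname{dist}(\cdot,A)=\varepsilon\}$ has no density points and is Lebesgue null. Hence open and closed balls give the same functionals for absolutely continuous data.

We call $\mu$ *smooth* if $\mu_i=p_i\mathcal L$ with positive $p_i\in C^\infty$. We then put $\theta=\log(p_1/p_0)$ and $u_0=\theta$. For $\varepsilon>0$, $u_\varepsilon$ denotes any minimizer of $E_\varepsilon(\cdot;\mu)$. One exists by [FN].

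**Definition 1.1.** A nonempty set $W=\{\alpha<\theta<\beta\}$ is a *regular band* if, for some $\delta>0$, the set $\{\alpha-5\delta\le\theta\le\beta+5\delta\}$ is compact and contains no critical point of $\theta$. We write $W_k=\{\alpha-k\delta<\theta<\beta+k\delta\}$ for $0\le k\le5$.

If $|\theta|\to\infty$ at infinity and the critical set of $\theta$ is null, then by Sard's theorem finitely many regular bands carry all but an arbitrarily small part of the mass.

### 1.2. Informal Main Results and Discussion

**Theorem (informal).** *Let $\mu$ be smooth and generic, and let $K$ be a connected compact subset of a regular band. If a probability measure $\mu'$ has the same optimal classifiers as $\mu$ at three distinct small budgets, then $\mu'$ is a constant multiple of $\mu$ on $K$.*

In particular, three classifiers determine the scores $\nabla\log p_0$ and $\nabla\log p_1$ exactly in the interior of $K$. One of the budgets may be $0$. The precise statement is Theorem 3.2.

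Genericity is made explicit in Theorem 3.6. For any posterior whose level sets are not parallel hypersurfaces, almost every member of a finite-dimensional family of marginals qualifies.

**Theorem (informal).** *For every smooth $\mu$ with a regular band, and any two small budgets, there is a distribution that is not proportional to $\mu$ on the band and has exactly the same minimizers on all of $\mathbb R^d$ at both budgets.*

This is Theorem 3.7. The reason for the threshold is dynamical. Each classifier reveals a map that pairs the points of opposite label which the adversary sends to the same place. The density of $\mu'$ relative to $\mu$ is constrained only by invariance under quotients of these maps. Two budgets give one quotient, whose orbits cross the band once and never return. Three budgets give two quotients, and generically these generate contractions.

**Remark 1.2 (Relation to previous results).** Earlier work that we know of concerns the forward problem: existence and duality [BGM, FN, LT], necessary conditions and evolution of the boundary [GM], and distance to the Bayes classifier [MMS]. We know of no earlier theorem identifying a nonparametric distribution from its adversarial classifiers.

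Several ingredients are borrowed. In the Euclidean case, equation (2.1) and its first-order expansion are those of García Trillos and Murray [GM]. Certifying optimality by a transport map follows [BCM, GM], and level-set representations like (1.1) appear in [LT]. Lemma 3.4 adapts Sullivan's expansion argument for ergodicity, with the quasi-conformal control used in [FNR].

### 1.3. Outline

Section 2 turns equality of classifiers into an invariance property. Section 3 proves the main results. Section 4 treats radial and Gaussian data, which are not generic, and Section 5 lists what remains open. An elliptic construction is deferred to the appendix.

## 2. Reformulations of the Inverse Problem

Fix a smooth $\mu$ and a regular band $W$. The constant $\varepsilon_0>0$ will be decreased finitely many times.

### 2.1. Smooth Solutions on Regular Bands

**Proposition 2.1.** *There is $F\in C^\infty([0,\varepsilon_0]\times W_4)$ with $F_0=\theta$ and $\nabla F_\varepsilon\neq0$ such that, with $n_\varepsilon=\nabla N(\nabla F_\varepsilon)$,*

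$$F_\varepsilon(x)=\log\frac{p_1(x+\varepsilon n_\varepsilon)\det(I+\varepsilon Dn_\varepsilon)}{p_0(x-\varepsilon n_\varepsilon)\det(I-\varepsilon Dn_\varepsilon)}.\tag{2.1}$$

The proof is in the appendix. Choose $\chi\in C_c^\infty(W_4;[0,1])$ equal to $1$ on $W_3$, and define

$$\Psi_0=\mathrm{id}-\varepsilon\chi n_\varepsilon,\qquad\Psi_1=\mathrm{id}+\varepsilon\chi n_\varepsilon,\qquad T_\varepsilon=\Psi_1\circ\Psi_0^{-1}.$$

For small $\varepsilon$ these are diffeomorphisms of $\mathbb R^d$, smooth in $\varepsilon\in[0,\varepsilon_0]$, and $\Psi_i$ moves points by at most $\varepsilon$. Put

$$\tilde p_i=(p_i\circ\Psi_i)\det D\Psi_i,\qquad \bar F=\log(\tilde p_1/\tilde p_0).$$

Then $\bar F=F_\varepsilon$ on $W_3$, and $|\bar F-\theta|\le C\varepsilon$ everywhere.

**Lemma 2.2.** *For $z\in W_2$ and $i=0,1$, the unique maximizer of $\ell_i(\bar F)$ on the closed $\varepsilon$-ball around $z$ is $\Psi_i^{-1}(z)$.*

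*Proof.* The ball lies in $W_3$. If $x$ maximizes $F_\varepsilon$ on it, then $x-z$ maximizes $\langle\nabla F_\varepsilon(x),\cdot\rangle$ over the closed $\varepsilon$-ball around $0$. Thus $x-z=\varepsilon n_\varepsilon(x)$, that is, $z=\Psi_0(x)$. Minimizers are treated in the same way. ∎

**Proposition 2.3.** *Let $0<\varepsilon\le\varepsilon_0$ and $[\alpha',\beta']=[\alpha-\frac32\delta,\beta+\frac32\delta]$. For $\lambda\in[\alpha',\beta']$, the minimizers of $R_{\varepsilon,\lambda}(\cdot;\mu)$ are the Borel sets between $A_\lambda:=\{\bar F>\lambda\}$ and $\{\bar F\ge\lambda\}$. Moreover, $u_\varepsilon=F_\varepsilon$ at every point of $W_1$.*

*Proof.* We have

$$A_\lambda^\varepsilon=\Psi_0(\{\bar F>\lambda\}),\qquad(A_\lambda^c)^\varepsilon=\Psi_1(\{\bar F<\lambda\}).\tag{2.2}$$

At points $z\in W_2$ this follows from Lemma 2.2. At all other points it holds because $\bar F-\lambda$ has constant sign on the closed $\varepsilon$-ball around $z$.

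For any Borel set $A$ we have $\Psi_0(A)\subseteq A^\varepsilon$ and $\Psi_1(A^c)\subseteq(A^c)^\varepsilon$ up to null sets. Therefore

$$R_{\varepsilon,\lambda}(A)\ge\int_Ae^\lambda\tilde p_0+\int_{A^c}\tilde p_1\ge\int\min(e^\lambda\tilde p_0,\tilde p_1)=R_{\varepsilon,\lambda}(A_\lambda).$$

Sets between $A_\lambda$ and $\{\bar F\ge\lambda\}$ satisfy (2.2) as well, so they are minimizers.

Conversely, equality forces $A=A_\lambda$ and $A^\varepsilon=A_\lambda^\varepsilon$ up to null sets. Suppose $x\in A$ and $\bar F(x)<\lambda$. By (2.2), a neighborhood of $\Psi_0(x)$ misses $A_\lambda^\varepsilon$. But it meets $B_\varepsilon(x)\subseteq A^\varepsilon$ in a nonempty open set, a contradiction. Symmetrically, $A\supseteq A_\lambda$.

Now let $u=u_\varepsilon$. Define $\tilde u$ to be $\max(u,\beta')$ on $A_{\beta'}$, $\min(u,\alpha')$ outside $A_{\alpha'}$, and $\bar F$ elsewhere. Its superlevel sets are:

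- $A_\lambda$ for $\alpha'\le\lambda<\beta'$;
- $\{u>\lambda\}\cap A_{\beta'}$ for $\lambda\ge\beta'$;
- $\{u>\lambda\}\cup A_{\alpha'}$ for $\lambda<\alpha'$.

By submodularity, intersecting a set with the minimizer $A_{\beta'}$ does not increase $R_{\varepsilon,\beta'}$. For $\lambda\ge\beta'$, the difference $R_{\varepsilon,\lambda}-R_{\varepsilon,\beta'}$ is increasing under inclusion, so the intersection does not increase $R_{\varepsilon,\lambda}$ either. The union is handled symmetrically.

By (1.1) and the minimality of $u$, the set $\{u>\lambda\}$ minimizes $R_{\varepsilon,\lambda}$ for almost every $\lambda\in[\alpha',\beta']$. Hence $u=\bar F$ on $\{\alpha'<\bar F<\beta'\}\supseteq W_1$. ∎

### 2.2. Invariance under the Attack Maps

For a Radon measure $m$ and an orientation-preserving diffeomorphism $g$, define $g^*m$ by

$$\int\varphi\,d(g^*m)=\int\frac{\varphi}{\det Dg}\circ g^{-1}\,dm.$$

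This extends composition of densities, since $g^*(b\mathcal L)=(b\circ g)\mathcal L$. Also $(g\circ h)^*=h^*g^*$.

**Proposition 2.4.** *Let $U'\Subset U\subseteq W$ be open, and let $\varepsilon\ge0$ be small in terms of $U'$ and $U$. Let $\mu'$ be any probability measure, and put $m_i=p_i^{-1}\mu_i'$. If a minimizer $u'$ of $E_\varepsilon(\cdot;\mu')$ equals $u_\varepsilon$ on $U$, then*

$$T_\varepsilon^*m_1=m_0\quad\text{on }U'.\tag{2.3}$$

*Proof.* Let $\varphi\in C_c^\infty(U)$ have support at distance more than $3\varepsilon$ from $U^c$. Replacing $u'$ by $u'+t\varphi$ affects only balls contained in $U$, where $u'=F_\varepsilon$. The maximizers in Lemma 2.2 are unique, so each supremum is differentiable at $t=0$, with bounded difference quotients. Minimality gives

$$0=\sum_i\int\big(\ell_i'(F_\varepsilon)\varphi\big)\circ\Psi_i^{-1}\,d\mu_i'=\sum_i\int\ell_i'(F_\varepsilon)\,\tilde p_i\,\varphi\;d(\Psi_i^*m_i).$$

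By (2.1), $\ell_0'(F_\varepsilon)\tilde p_0=-\ell_1'(F_\varepsilon)\tilde p_1>0$. Hence $\Psi_0^*m_0=\Psi_1^*m_1$ on the region where $\varphi$ is allowed to live. Applying $(\Psi_0^{-1})^*$ gives (2.3). ∎

**Remark 2.5 (The 0-1 loss).** For $\varepsilon>0$, the hypothesis can be replaced by one about the perimeter problems of [BGM]: for each $\lambda\in[\alpha',\beta']$, the functionals $R_{\varepsilon,\lambda}(\cdot;\mu)$ and $R_{\varepsilon,\lambda}(\cdot;\mu')$ have a common minimizer.

Indeed, such a set satisfies (2.2), so $A_\lambda$ is optimal for $\mu'$. By (1.1), the truncation of $\bar F$ to $[\alpha',\beta']$ is then minimal under the small perturbations used above. Theorem 3.2 holds under this hypothesis too.

## 3. Analysis of the Inverse Problem

### 3.1. Three Budgets

On $\{\nabla\theta\ne0\}$ define

$$X=\nabla N(\nabla\theta),\qquad H=\frac{\operatorname{div}(\sqrt{p_0p_1}\,X)}{\sqrt{p_0p_1}},\qquad Y=D^2N(\nabla\theta)\nabla H.$$

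In the Euclidean case, $X$ is the unit normal of the level sets of $\theta$ and $H$ is their weighted mean curvature. The field $Y$ is then a multiple of the tangential gradient of $H$.

A *word* is a finite composition of flow maps $e^{tX}$ and $e^{tY}$, with $t\in\mathbb R$. Given an open set $U$, a word is *admissible* at a point if the path it traces from that point stays in $U$.

**Definition 3.1.** An open set $U\subseteq\{\nabla\theta\neq0\}$ is *controllable* if, for all $x,x'\in U$ and every matrix $M$ with $\det M>0$, some word $g$ admissible at $x$ has $g(x)=x'$ and $Dg(x)=M$.

**Theorem 3.2 (Three budgets).** *Let $\mu$ be smooth, $U$ a controllable subset of a regular band, and $K\subset U$ compact. There is $\varepsilon_0>0$ with the following property.*

*Let $0\le\varepsilon_1<\varepsilon_2<\varepsilon_3\le\varepsilon_0$, and let $\mu'$ be any probability measure on $\mathbb R^d\times\{0,1\}$. Suppose that, for $j=1,2,3$, some minimizer of $E_{\varepsilon_j}(\cdot;\mu')$ equals $u_{\varepsilon_j}$ on $U$. Then $\mu'=c\mu$ on $K\times\{0,1\}$ for a constant $c\ge0$.*

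If $K$ has interior points and both distributions have real-analytic densities, it follows that $\mu'=\mu$ everywhere.

The proof rests on two lemmas. The first shows that the attack maps can imitate both flows. Expanding (2.1) gives $F_\varepsilon=\theta+2\varepsilon H+O(\varepsilon^2)$, and so $n_\varepsilon=X+2\varepsilon Y+O(\varepsilon^2)$. Consequently, on $W_2$,

$$T_\varepsilon=\mathrm{id}+2\varepsilon X+2\varepsilon^2(2Y+DX\,X)+O(\varepsilon^3),$$

$$V_\varepsilon:=(DT_\varepsilon)^{-1}\partial_\varepsilon T_\varepsilon=2X+8\varepsilon Y+O(\varepsilon^2).\tag{3.1}$$

The field $V_\varepsilon$ is defined on all of $\mathbb R^d$ and has compact support. We use (3.1) to extend $X$ and $Y$ from $W_2$ to compactly supported fields. Set

$$h_-=\varepsilon_1-\varepsilon_2<0<h_+=\varepsilon_3-\varepsilon_2,\qquad G_h=T_{\varepsilon_2}^{-1}\circ T_{\varepsilon_2+h}.$$

**Lemma 3.3.** *Let $Z\in\{X,Y\}$, $t\in\mathbb R$ and $\kappa>0$. If $\varepsilon_3$ is small enough, independently of $\varepsilon_1$ and $\varepsilon_2$, then some composition of $G_{h_+}$, $G_{h_-}$ and their inverses is $\kappa$-close to $e^{tZ}$ in $C^1(\mathbb R^d)$. Each partial composition is uniformly $\kappa$-close to $e^{sZ}$ for some $s$ between $0$ and $t$.*

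*Proof.* By taking inverses we may assume $t>0$. We use the convergence of Euler's scheme in the following form. Suppose $f_k=\mathrm{id}+s_k(Z+o(1))$ in $C^1$, uniformly in $k$, where $s_k>0$, $\max s_k\to0$ and $\sum s_k\to t$. Then $f_n\circ\dots\circ f_1\to e^{tZ}$ in $C^1$, and the partial compositions follow the flow. This is the discrete Gronwall inequality, applied first to positions and then to Jacobians.

Since $G_{h_+}=\mathrm{id}+2h_+(X+O(\varepsilon_3))$, powers of $G_{h_+}$ settle the case $Z=X$.

For $Z=Y$, let $V=V_{\varepsilon_2}$. From $\partial_hG_h=DG_h\,V_{\varepsilon_2+h}$ and Taylor's formula we get, in $C^2$,

$$\Gamma_h:=e^{-hV}\circ G_h=\mathrm{id}+\tfrac12h^2\,\partial_\varepsilon V_\varepsilon|_{\varepsilon_2}+O(|h|^3)=\mathrm{id}+4h^2(Y+O(\varepsilon_3)).$$

Put $\tau_0=0$. Choose $h_k=h_+$ if $\tau_{k-1}\le0$ and $h_k=h_-$ otherwise, and let $\tau_k=\tau_{k-1}+h_k$. Then $|\tau_k|\le\varepsilon_3$ for all $k$, and

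$$G_{h_n}\circ\dots\circ G_{h_1}=e^{\tau_nV}\circ f_n\circ\dots\circ f_1,\qquad f_k=e^{-\tau_{k-1}V}\circ\Gamma_{h_k}\circ e^{\tau_{k-1}V}.$$

Here $f_k=\mathrm{id}+4h_k^2(Y+O(\varepsilon_3))$ in $C^1$. Stop when $\sum4h_k^2$ first exceeds $t$. ∎

The second lemma is a rigidity statement that is stable under $C^1$ perturbation. This stability is what turns the approximation above into an exact conclusion.

**Lemma 3.4.** *Let $U$ be controllable, and let $K\subset U$ be compact with nonempty interior. There are $\kappa>0$, finitely many open Euclidean balls $O_j$, and words $g_j$ admissible on $\overline{O_j}$, with the following property.*

*Let $m$ be a nonnegative Radon measure on $\mathbb R^d$. Suppose that $\tilde g_j$ are smooth diffeomorphisms of $\mathbb R^d$ with $\|\tilde g_j-g_j\|_{C^1(\overline{O_j})}<\kappa$ and $\tilde g_j^*m=m$ on $O_j$. Then $m=c\mathcal L$ on $K$ for a constant $c$.*

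*Proof.* **Step 1: Choice of the words.** Fix an interior point $o$ of $K$. Let $\mathcal M$ be the set of matrices with $|M-I|\le\frac1{10}$ in operator norm. For each $(x,M)\in K\times\mathcal M$, choose a word with $g(x)=o$ and $Dg(x)=4M^{-1}$. Note that $|4M^{-1}-4I|\le\frac49$.

By compactness we obtain finitely many pairs $(g_j,O_j)$ and numbers $r,\kappa>0$ such that the following holds for all $\kappa$-perturbations. We have $|D\tilde g_j-4I|\le1$ on $O_j$, and each $(x,M)\in K\times\mathcal M$ has an index $j$ with

$$\mathbb B(x,r)\subseteq O_j,\qquad\big(\tilde g_j(x),\tfrac14D\tilde g_j(x)M\big)\in K\times\mathcal M.\tag{3.2}$$

Having fixed $r$, choose a finite $r/2$-net $\{y_l\}$ of $K$ and words $f_l$ with $f_l(o)=y_l$. Take a ball $O$ around $o$ so small that every $f_l$ is admissible on $\overline O$ and maps it into $\mathbb B(y_l,r/4)$. Add the pairs $(f_l,O)$ to the list, and require $\kappa<r/4$.

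**Step 2: Bounded distortion.** Let $x\in K$. Starting from $(x_0,M_0)=(x,I)$, iterate (3.2) to obtain indices $j_k$ and pairs $(x_k,M_k)\in K\times\mathcal M$. Put

$$\mathbb B_k=\mathbb B(x_k,r),\qquad\varphi_k=(\tilde g_{j_k}\circ\dots\circ\tilde g_{j_1})^{-1}.$$

The map $\tilde g_{j_i}^{-1}$ sends $\overline{\mathbb B_i}$ into $\mathbb B_{i-1}$, and shrinks distances by a factor between $3$ and $5$. In particular $\varphi_k^*m=m$ on $\mathbb B_k$.

For $z_k\in\overline{\mathbb B_k}\setminus\{x_k\}$, let $z_i$ be its backward orbit and $e_i=z_i-x_i$. Then $|e_i|\le3^{i-k}r$ and

$$e_i=4M_iM_{i-1}^{-1}e_{i-1}+O(|e_{i-1}|^2).$$

Constants now depend on the $C^2$ norms of the $\tilde g_j$, but not on $x$ or $k$.

Set $v_i=4^{-i}M_i^{-1}e_i$. Both $|v_i|$ and $|v_{i-1}|$ are comparable to $4^{-i}|e_{i-1}|$, while $|v_i-v_{i-1}|\le C4^{-i}|e_{i-1}|^2$. Hence

$$\big|\log|v_i|-\log|v_{i-1}|\big|\le C|e_{i-1}|.$$

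The right sides have bounded sum, so $|z_0-x|\asymp4^{-k}|z_k-x_k|$. Summing the differences of logarithmic Jacobians in the same way gives $\det D\varphi_k\asymp4^{-kd}$ on $\mathbb B_k$.

Lebesgue measure is also fixed by $\varphi_k^*$. Thus, for every $c\in\mathbb R$ and $\sigma=|m-c\mathcal L|$,

$$\mathbb B(x,C^{-1}4^{-k})\subseteq\varphi_k(\mathbb B_k)\subseteq\mathbb B(x,C4^{-k}),\qquad\sigma(\varphi_k(\mathbb B_k))\asymp4^{-kd}\sigma(\mathbb B_k).\tag{3.3}$$

**Step 3: Conclusion.** Taking $c=0$ in (3.3) shows that $m$ has finite upper density at every point of $K$. So $m=b\mathcal L$ on $K$ for some function $b$.

For almost every $x\in K$ we have $|m-b(x)\mathcal L|(\mathbb B(x,s))=o(s^d)$. For such $x$, (3.3) gives $|m-b(x)\mathcal L|(\mathbb B_k)\to0$. Hence $m=b(x)\mathcal L$ on $\mathbb B(x_\infty,r)$, where $x_\infty\in K$ is an accumulation point of $(x_k)$.

Some $\tilde f_l$ maps $O$ into this ball, so $m=b(x)\mathcal L$ on $O$. Since $O$ does not depend on $x$, neither does $b(x)$. ∎

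*Proof of Theorem 3.2.* Choose a compact $K'\subset U$ containing $K$ in its interior, and apply Lemma 3.4 to $K'$. The paths traced by the words $g_j$ from $\overline{O_j}$ lie, together with $K'$, in an open set $U'\Subset U$.

For small $\varepsilon_0$, the identity (2.3) holds at all three budgets on a fixed neighborhood of $\overline{U'}$. Therefore

$$G_{h_\pm}^*m_0=T_{\varepsilon_2+h_\pm}^*(T_{\varepsilon_2}^{-1})^*m_0=T_{\varepsilon_2+h_\pm}^*m_1=m_0\quad\text{on }U',$$

and the same holds for the inverses of $G_{h_\pm}$.

Apply Lemma 3.3 to each flow map in $g_j$. This gives compositions $\tilde g_j$ of the $G_{h_\pm}^{\pm1}$ that are $\kappa$-close to $g_j$, and whose partial compositions map $O_j$ into $U'$. Hence $\tilde g_j^*m_0=m_0$ on $O_j$.

Lemma 3.4 yields $m_0=c\mathcal L$ on $K'$. Then (2.3) yields $m_1=c\mathcal L$ on $K$. ∎

**Remark 3.5 (Reconstruction).** By (2.1), the classifier $u_\varepsilon$ determines both $T_\varepsilon$ and $\log p_1\circ T_\varepsilon-\log p_0$. So the three classifiers determine $c_g=\log p_0\circ g-\log p_0$ for each composition $g$ used above. If $g$ contracts a ball into itself with fixed point $o$, then on that ball

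$$\log p_0(z)=\log p_0(o)-\sum_{k\ge0}c_g(g^k(z)).$$

### 3.2. Genericity

For a polynomial $P$ of degree at most $3(d+1)(d+2)$, let $\mu^P$ be the normalization of $\exp(P(x)e^{-|x|^2})\,\mu$. It has the same posterior as $\mu$. Write $w=N(\nabla\theta)=X\theta$.

**Theorem 3.6.** *Let $\mu$ be smooth. For Lebesgue almost every $P$, the following holds for $\mu^P$. Every connected open set $U\subseteq\{\nabla\theta\ne0\}$ that contains a point where $\nabla w$ and $\nabla\theta$ are linearly independent is controllable.*

In the Euclidean case, the condition says that some gradient line of $\theta$ in $U$ is curved.

*Proof.* Let $\varphi=Pe^{-|x|^2}$. Passing to $\mu^P$ leaves $X$ unchanged and adds $X\varphi$ to $H$. For a function $f$ put $Z_f=D^2N(\nabla\theta)\nabla f$, so that $Y=Z_H$. We have $Z_f\theta=0$ and $Z_fg=Z_gf$.

**Step 1: Reaching every point.** The bracket $\operatorname{ad}_X^kY(x)$ depends affinely on the $(k+2)$-jet of $\varphi$ at $x$. Its top-order term is

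$$D^2N(\nabla\theta)\,D^{k+2}\varphi(X,\dots,X,\cdot).$$

The range of $D^2N(\nabla\theta)$ is $\nabla\theta^\perp$, which is a complement of $\mathbb RX$. By this triangular structure, for each $x$ the affine map

$$P\mapsto\big(\operatorname{ad}_X^kY(x)\bmod X\big)_{0\le k\le2d-2}\in(\mathbb R^d/\mathbb RX)^{2d-1}$$

is onto.

The tuples that fail to span $\mathbb R^d/\mathbb RX$ form finitely many submanifolds of codimension at least $d+1$. So do the pairs $(x,P)$ that are mapped to them. Since $x$ has only $d$ coordinates, these pairs project to a null set of polynomials.

For every other $P$, the fields $X$ and $Y$ are bracket generating on $\{\nabla\theta\neq0\}$. By the Chow–Rashevskii theorem [AS], admissible words then join any two points of a connected $U$.

**Step 2: Model fields.** Let $\nabla w$ and $\nabla\theta$ be independent at $x_0$, so that $Z_w(x_0)\neq0$. Take coordinates $(z_1,\dots,z_{d-1},s)$ centered at $x_0$, with $s=\theta-\theta(x_0)$. Then

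$$Z_f=\sum_{i,j<d}a^{ij}\,\partial_jf\,\partial_i$$

with $(a^{ij})$ positive definite, and we may assume $a^{ij}(0)=\delta^{ij}$.

Let $f_1,\dots,f_J$ be the monomials of degree at most two, so $J=(d+1)(d+2)/2$. We claim that the 1-jets at $x_0$ of

$$Z_{f_j},\qquad[X,Z_{f_j}],\qquad[Z_{f_j},Z_{f_k}]\tag{3.4}$$

span all 1-jets of vector fields.

The choice $f=z_i$ gives a field with value $\partial_i$. The choices $f=sz_i$ and $f=z_iz_j$ give the jets $s\partial_i$ and $z_i\partial_j+z_j\partial_i$. Brackets of the latter give $z_i\partial_j-z_j\partial_i$. We thus obtain all 1-jets without a $\partial_s$ component.

The $\partial_s$ component of $[X,Z_f]$ is $-Z_fw=-Z_wf$. Since $Z_w(x_0)\ne0$, its 1-jet is arbitrary as $f$ ranges over quadratics. This proves the claim.

**Step 3: Reaching every Jacobian.** Fix a ball $O$ around $x_0$. For distinct small times $t_j$, let

$$x_j=e^{-t_jX}(x_0),\qquad Y_j=(e^{t_jX})_*Y.$$

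The degree of $P$ allows us to prescribe the 4-jets of $\varphi$ at the $J$ points $x_j$. We can therefore make the 3-jet of $H$ at $x_j$ equal to that of $f_j$, for every $j$.

If the $t_j$ are small enough, the 2-jet of $Y_j$ at $x_0$ is then close to that of $Z_{f_j}$. So the 1-jets (3.4) still span when each $Z_{f_j}$ is replaced by $Y_j$. Failure to span is an algebraic condition on $P$. Since it does not hold identically, it holds only on a null set.

Lift each vector field $Z$ to the field $(x,M)\mapsto(Z(x),DZ(x)M)$ on $O\times GL^+(d)$. Lifting respects brackets. Hence, outside the null set, the lifts of $X$ and the $Y_j$ are bracket generating on $O'\times GL^+(d)$ for a small ball $O'$ around $x_0$.

This manifold is connected, and the flow of $Y_j$ is the word $e^{t_jX}e^{tY}e^{-t_jX}$. By Chow–Rashevskii, every $M\in GL^+(d)$ is the Jacobian at $x_0$ of a word that fixes $x_0$ and is admissible in $O$.

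Countably many pairs $(x_0,O)$ suffice for every $U$ in the statement to contain one of the balls. Together with Step 1, this proves controllability. ∎

### 3.3. Two Budgets

**Theorem 3.7 (Two budgets).** *Let $\mu$ be smooth and $W$ a regular band. There is $\varepsilon_0>0$ such that, for all $0\le\varepsilon_1<\varepsilon_2\le\varepsilon_0$ and every nonempty open $U\subseteq W$, some probability measure $\mu'$ has the following properties:*

1. *$\frac13\mu\le\mu'\le3\mu$;*
2. *$E_{\varepsilon_j}(\cdot;\mu')$ and $E_{\varepsilon_j}(\cdot;\mu)$ have the same minimizers for $j=1,2$;*
3. *$\mu'$ is not a multiple of $\mu$ on $U\times\{0,1\}$.*

We have no description of the minimizers outside the band, so we use duality there. Fix a budget $\varepsilon$. By the strong duality and existence theorems of [FN], there are measures $\gamma_0,\gamma_1$ on pairs $(z,x)$ with $\|z-x\|\le\varepsilon$ such that $\gamma_i$ has first marginal $\mu_i$ and

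$$\min E_\varepsilon(\cdot;\mu)=\min E_0(\cdot;\nu),$$

where $\nu_i$ is the second marginal of $\gamma_i$.

Call a pair $(b,a)$ of bounded nonnegative functions *compatible* with $\varepsilon$ if there are measures $\gamma_i'\ll\gamma_i$ with first marginals $b\mu_0$ and $a\mu_1$, and second marginals $f\nu_0$ and $f\nu_1$ for one function $f$. Sums of compatible pairs are compatible.

**Lemma 3.8.** *If $(b,a)$ is compatible with $\varepsilon$, then the data $((1+b)\mu_0,(1+a)\mu_1)$ have the same minimizers at budget $\varepsilon$ as $\mu$.*

*Proof.* For every $u$ we have $E_\varepsilon(u;\mu)\ge E_0(u;\nu)\ge\min E_0(\cdot;\nu)$. Both inequalities are equalities if and only if

$$\ell_i(u(x))=\sup_{B_\varepsilon(z)}\ell_i(u)\quad\gamma_i\text{-a.e.},\qquad u=\log\frac{d\nu_1}{d\nu_0}\quad(\nu_0+\nu_1)\text{-a.e.}\tag{3.5}$$

So (3.5) characterizes the minimizers for $\mu$.

The same chain of inequalities holds for the new data, with $\gamma_i+\gamma_i'$ in place of $\gamma_i$. Its equality conditions are again (3.5), and they are attained. ∎

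*Proof of Theorem 3.7.* **Step 1: Markov kernels.** Disintegrate $\gamma_i$ into Markov kernels $\mathsf P_i(z,dx)$ and $\mathsf Q_i(x,dz)$, chosen so that they move every point by at most $\varepsilon$. Let $\mathsf K=\mathsf P_1\mathsf Q_0$ and $\mathsf L=\mathsf P_0\mathsf Q_1$, acting on functions.

The measures $b(z)\gamma_0$ and $(\mathsf Q_0b)(x)\gamma_1$ show that $(b,\mathsf Kb)$ is compatible. Likewise $(\mathsf La,a)$ is compatible.

By Proposition 2.3, Lemma 2.2 and (3.5), we have $z=\Psi_i(x)$ for $\gamma_i$-almost every pair with $z$ or $x$ in $W_{2/3}$. We choose the kernels to be the corresponding Dirac masses there.

Write $\mathsf K_j,\mathsf L_j$ for the operators at budget $\varepsilon_j$, and put

$$\Pi_+=\mathsf L_1\mathsf K_2,\qquad\Pi_-=\mathsf L_2\mathsf K_1,\qquad S=T_{\varepsilon_1}^{-1}\circ T_{\varepsilon_2}.$$

Then $\Pi_\pm$ are Markov kernels with steps of length at most $4\varepsilon_0$. On $W_{1/3}$ they are deterministic: $\Pi_\pm b=b\circ S^{\mp1}$.

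**Step 2: Transience.** By (3.1), on $W_{1/3}$ the map $S$ raises $\theta$ by at least $c(\varepsilon_2-\varepsilon_1)$, and $S^{-1}$ lowers it by at least as much. Choose a ball $O\Subset U$ on which $\theta$ oscillates by less than this amount.

After a visit to $O$, the chain with kernel $\Pi_-$ lies in $\{\theta>\sup_O\theta\}$. It never leaves that set. Indeed, inside $W_{1/3}$ it raises $\theta$, and from $\{\theta\ge\beta+\delta/3\}$ a step of length $4\varepsilon_0$ cannot reach $\{\theta\le\beta\}$. So it visits $O$ at most once. The same holds for $\Pi_+$.

**Step 3: The perturbation.** Take a nonzero $b_0\in C_c^\infty(O;[0,1])$, and set

$$b_+=\sum_{k\ge0}\Pi_+^kb_0,\qquad b_-=\sum_{k\ge1}\Pi_-^kb_0.$$

By Step 2, $b_+\le1$ and $b_0+b_-\le1$ everywhere, while $b_+=b_0$ and $b_-=0$ on $O$. Define

$$b=b_++b_-,\qquad a=\mathsf K_2b_++\mathsf K_1(b_0+b_-).$$

Since $\mathsf L_2\mathsf K_1(b_0+b_-)=b_-$, the decomposition

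$$(b,a)=(b_+,\mathsf K_2b_+)+\big(b_-,\mathsf K_1(b_0+b_-)\big)$$

shows that $(b,a)$ is compatible with $\varepsilon_2$. Since $\mathsf L_1\mathsf K_2b_+=b_+-b_0$, the decomposition

$$(b,a)=(b_+-b_0,\mathsf K_2b_+)+\big(b_0+b_-,\mathsf K_1(b_0+b_-)\big)$$

shows that it is compatible with $\varepsilon_1$.

We have $0\le a,b\le2$, and $b$ is nonconstant on $O$. By Lemma 3.8, the normalization of $((1+b)\mu_0,(1+a)\mu_1)$ has all three properties. ∎

## 4. Other Data Distributions

Some genericity is necessary in Theorem 3.2, as two familiar models show. In this section the attacks are Euclidean.

**Example 4.1 (Radial data).** Let $p_0$ and $p_1$ be radial, and let $\mu'=h(x/|x|)\mu$, where $h>0$ has mean one on the sphere. Confining the adversary to rays bounds both $E_\varepsilon(u;\mu)$ and $E_\varepsilon(u;\mu')$ from below by the minimum of one problem on the half-line. Radial extensions of its minimizers attain the bound. So $\mu$ and $\mu'$ share a minimizer at every budget.

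For Gaussian data with a common covariance, the level sets are not compact, but the minimizers are explicit [BCM]. The attack maps commute, and the number of budgets needed grows with the dimension.

**Proposition 4.2 (Gaussian data).** *Let $\mu_1=\frac12\mathcal N(v,\Lambda)$ and $\mu_0=\frac12\mathcal N(-v,\Lambda)$, and consider budgets in $(0,|v|)$.*

1. *The minimizers at $d+1$ budgets never determine $\mu$.*
2. *If $v,\Lambda v,\dots,\Lambda^{d-1}v$ span $\mathbb R^d$, then almost every choice of $d+2$ budgets determines $\mu$ among all probability measures.*
3. *Otherwise, all these budgets together do not determine $\mu$.*

*Proof.* Let $\zeta_\varepsilon=(I+t\Lambda)^{-1}v$, with $t>0$ chosen so that $|\zeta_\varepsilon|=\varepsilon$. Taking $\Psi_0=\mathrm{id}-\zeta_\varepsilon$ and $\Psi_1=\mathrm{id}+\zeta_\varepsilon$ gives $\bar F(x)=2t\langle\zeta_\varepsilon,x\rangle$.

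The conclusion of Lemma 2.2 holds on all of $\mathbb R^d$, and hence so do Propositions 2.3 and 2.4. Thus $\bar F$ is the unique minimizer. For a competitor $\mu'$ with the same minimizers, $m_0$ is invariant under the group generated by the translations $2(\zeta_{\varepsilon_j}-\zeta_{\varepsilon_1})$.

If this group is dense, then $m_0=m_1=c\mathcal L$, and so $\mu'=\mu$. If it is not dense, some $\xi\ne0$ maps it into $2\pi\mathbb Z$. Then $b=1+\cos\langle\xi,\cdot\rangle$ and $a=b\circ T_{\varepsilon_1}^{-1}$ are compatible with every $\varepsilon_j$, and Lemma 3.8 gives a different distribution with the same minimizers.

A group with $d$ generators is never dense, which proves (1). In case (3), all $\zeta_\varepsilon$ lie in a proper subspace.

In case (2), $\Lambda$ has simple eigenvalues and $v$ has a nonzero component along each eigenvector. So $\varepsilon\mapsto\langle\xi,\zeta_\varepsilon\rangle$ is analytic and nonconstant for each $\xi\ne0$. For almost every choice of budgets, the first $d$ translations therefore form a basis. This leaves countably many candidates for $\xi$, and each of them excludes only countably many values of the last budget. ∎

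## 5. Conclusions

The dependence of the adversarial perimeter on the data is visible in its minimizers. On regular bands of generic smooth data, three of them determine both class densities up to one common factor, and two do not.

Our results are limited to small budgets and to the population problem. They say nothing about the critical levels of the posterior, and in particular do not compare the constants on different bands. It would be interesting to treat these levels, to allow crystalline norms such as $\ell^\infty$, and to quantify the stability of the reconstruction under sampling.

## Appendix A. Additional Proofs

*Proof of Proposition 2.1.* **Step 1: An equation for the level sets.** The flow of $\nabla\theta/|\nabla\theta|^2$ identifies $\overline{W_5}$ with $\Sigma\times[\alpha-5\delta,\beta+5\delta]$. Here $\Sigma$ is a closed manifold and the second coordinate is $s=\theta$. For $\lambda\in[\alpha-\frac92\delta,\beta+\frac92\delta]$, we look for the level set $\{F_\varepsilon=\lambda\}$ as a graph $s=g(\omega)$ over $\Sigma$.

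Since $\nabla N$ is 0-homogeneous, $n_\varepsilon$ along the graph depends only on the 1-jet of $g$. The range of $Dn_\varepsilon=D^2N(\nabla F_\varepsilon)D^2F_\varepsilon$ is tangent to the graph. So the determinants in (2.1) involve only tangential derivatives of $n_\varepsilon$, and depend only on the 2-jet $j^2g$. Equation (2.1) becomes

$$g+\varepsilon\,\mathcal G(\varepsilon,j^2g)=\lambda,\tag{A.1}$$

where $\mathcal G$ is smooth for small $\varepsilon$ and for jets near those of constants.

At $\varepsilon=0$, the second-order part of $\mathcal G$ comes from $2\operatorname{div}n$. In local coordinates $\omega_i$ on $\Sigma$ it equals $-2a^{ij}\partial_{ij}g$, where

$$a^{ij}=\langle D^2N(\nabla(s-g))\nabla\omega_i,\nabla\omega_j\rangle$$

is positive definite.

**Step 2: An approximate solution.** Equation (A.1) recursively determines a formal series $\lambda+\sum_{k\ge1}\varepsilon^kg_k(\lambda,\omega)$ with smooth coefficients. By Borel's lemma, some smooth function $\bar g(\varepsilon,\lambda,\omega)$ has this expansion. Its residual $e$ in (A.1) is $O(\varepsilon^\infty)$, together with all its derivatives.

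**Step 3: The linear estimate.** Let $g$ be $C^{2,1/2}$-close to the constant $\lambda$. The linearization of (A.1) at $g$ is $L_g=1+\varepsilon\mathcal A$, where $\mathcal A$ is uniformly elliptic, with negative definite principal coefficients, and has coefficients bounded in $C^{0,1/2}$.

For small $\varepsilon$, the maximum principle gives $\|v\|_\infty\le2\|L_gv\|_\infty$. The Schauder estimate and interpolation [GT] give

$$\|v\|_{C^{2,1/2}}\le C\varepsilon^{-1}\Big(\|L_gv\|_{C^{0,1/2}}+\|v\|_\infty^{1/2}\|v\|_{C^{2,1/2}}^{1/2}\Big).$$

Hence

$$\|v\|_{C^{2,1/2}}\le C\varepsilon^{-2}\|L_gv\|_{C^{0,1/2}}.\tag{A.2}$$

Being Fredholm of index zero, $L_g$ is invertible.

**Step 4: The exact solution.** With $g=\bar g+v$, equation (A.1) reads $v=-L_{\bar g}^{-1}(e+Q(v))$. On the ball of radius $\varepsilon^3$ in $C^{2,1/2}$, the quadratic remainder $Q$ is $C\varepsilon^3$-Lipschitz into $C^{0,1/2}$. By (A.2), the right side is a contraction of this ball. Its fixed point is $O(\varepsilon^\infty)$ in $C^{2,1/2}$.

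For $\varepsilon>0$, the fixed point is smooth in $(\varepsilon,\lambda,\omega)$, by elliptic regularity and the implicit function theorem.

Write the equation as $\mathcal F(\varepsilon,\lambda,j^2v)=-e$, where $\mathcal F$ is smooth and vanishes on the zero jet. Apply a product $D^\gamma$ of $\partial_\varepsilon$, $\partial_\lambda$ and smooth vector fields on $\Sigma$. Then $L_gD^\gamma v$ equals $-D^\gamma e$ plus terms that each contain a factor from $j^2D^{\gamma'}v$ with $|\gamma'|<|\gamma|$. By (A.2) and induction, every $D^\gamma v$ is $O(\varepsilon^\infty)$ in $C^{2,1/2}$.

Thus $g$ is smooth up to $\varepsilon=0$, where it equals $\lambda$. In particular $\partial_\lambda g=1+O(\varepsilon)$. The graphs therefore foliate a neighborhood of $\overline{W_4}$, and the relation $g(\varepsilon,F_\varepsilon(\omega,s),\omega)=s$ defines the required function. ∎
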